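# Bandwidth Sharing Without Coordination: The Exact Many-Operator Limit for Real-Time Video on a Collision Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Operators that carry real-time video save spectrum by pooling it, but pooling normally requires an exchange of information in every period. We determine how much of the saving survives without that exchange. Bandwidth is divisible, overlapping transmissions are erased, operators use ideal erasure codes, and there is no sensing or feedback.

For many operators with i.i.d. loads of finite mean, we find the exact bandwidth per operator at which the loss vanishes. If the distribution function $F$ of the load is log-concave, this bandwidth is
$$x_0+e\int_{x_0}^\infty F(x)\ln\frac1{F(x)}\,dx,$$
where $x_0$ is the $1/e$-quantile of $F$. For any other load it is at most 6.2% larger than this expression. It never exceeds the mean load plus 1.32 standard deviations, whereas disjoint shares must cover the peak.

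For many statistically identical operators with independent finite-state Markov traffic, coordinating once every $H$ periods, a convex program gives the least bandwidth that meets concave Quality of Experience (QoE) requirements. For exact percentile constraints, the program is correct to within one client's largest allocation. For any number of operators with independent loads and a small loss budget, we determine the spare bandwidth up to universal constant factors.

**Index Terms**—Bandwidth sharing, Real-time traffic, QoE, Collision channel, Statistical multiplexing, Bin packing

## I. Introduction

Real-time video cannot wait for a traffic peak to pass. An operator must therefore own enough spectrum for its peaks or borrow from an operator that is lightly loaded. Dynamic bandwidth sharing does the latter, at the cost of coordination in every period.

George and Joseph [2] asked for sharing that avoids this cost. Their Adaptive Bandwidth-sharing and Scheduling (ABS) policy [1] coordinates once per hyperperiod and takes the best static division of the band as its benchmark. This leaves a more basic question open: what is the best that any policy can do between two coordination instants?

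A static division need not be the answer. Suppose that each of many operators needs one timeslot with probability $0.1$ and otherwise needs none. Disjoint shares cost one timeslot per operator. Instead, give each small piece of the band to ten operators, and vary the group from piece to piece. An active operator is then alone on about $0.9^9\approx39\%$ of its pieces, and an erasure code covers the rest. The cost falls to about $0.258$ timeslots per operator.

This example is a classical ALOHA calculation. A video load, however, has a steady base that calls for private timeslots, rare peaks that call for contention, and a range of levels between them. A policy may also use its load in an arbitrary way when choosing where to transmit. We solve this general problem in the limit of many operators. The operators may equally be network slices, neighboring cells or uplink devices.

### A. Main Contributions

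All results use the collision model of Section III.

1. We find the exact many-operator bandwidth requirement for i.i.d. loads of finite mean (Theorem 1). The lower bound holds for every number of operators.
2. We obtain a closed form that is exact for log-concave distribution functions and within a sharp factor $2/(e\ln2)<1.062$ in general (Theorem 2). It comes from an explicit policy based on bin packing (Theorem 4).
3. For many statistically identical operators with finite-state Markov traffic, we solve the QoE problem for every hyperperiod length (Theorem 3). The solution is exact for concave requirements, and within one client's allocation for percentile constraints. For i.i.d. traffic and a total-QoE objective, we also characterize when static sharing is optimal (Corollary 2).
4. For any number of independent, possibly unequal operators and a small loss budget, we determine the spare bandwidth up to constant factors (Theorem 5).

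### B. Organization of the paper

Section II reviews earlier work and Section III gives the model. Section IV states the fundamental limits, and Section V presents the explicit policy. Section VI evaluates the formulas and Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Bandwidth sharing for real-time traffic

The period-based deadline model goes back to Hou, Borkar and Kumar [4]. Policies that share bandwidth in every period appear in [2], [3], and a semi-static policy appears in [1]. All three keep the operators' timeslots disjoint. Ceresoli et al. [5] compare several levels of inter-operator cooperation numerically in a multi-antenna system.

### B. Random access without feedback

The product formula for ALOHA throughput is classical [6]. Massey and Mathys [7] showed that transmission patterns and erasure codes attain it without feedback, for users with fixed rates. We use this idea throughout. Kleinrock and Yemini [8] interpolate between ALOHA and time division according to the number of busy users.

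Dedicated and shared resources are combined in grant-free access [9]. Slot assignments are tuned to on/off activity statistics in [10], [11]. To our knowledge, the optimum for private loads of variable size has not been determined before. Receivers that decode or cancel colliding signals can do better than the collision model allows [12], [13]. We do not assume that a client can decode another operator's signal.

### C. Bin packing and risk measures

Items whose sizes have a decreasing density can be packed perfectly [14], [15]. Our policy uses the known dyadic matching proof of this fact. Our admissible functions play the role of dual feasible functions in bin packing [16]. Integrals of the form $\int g(1-F)$ are distortion risk measures [17], and $\int F\ln(1/F)$ is the cumulative entropy [18]. Our contribution is to show that these objects determine the bandwidth needed without coordination.

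## III. System Model

**Table I: Notation**

| Notation | Description |
|---|---|
| $m$, $N$ | Number of operators, and of clients per operator |
| $T$, $B=mT$ | Timeslots per period, per operator and in total |
| $H$ | Periods in a hyperperiod |
| $S_i$, $Z_i$ | Transmit set and clean bandwidth of operator $i$ |
| $Y_i$, $\theta_i$ | Private load and public label of operator $i$ |
| $X_i(k)$ | Arrivals and channels of operator $i$ in period $k$ |
| $\tau_{i,n}(k)$, $\bar\tau$ | Allocation delivered to client $n$, and its upper limit |

We consider one region, since regions do not interfere in [1]. The band of a period is an interval of length $B=mT$. Timeslots and loads are divisible, and traffic statistics are known.

**Interference model:** Operator $i$ transmits on a measurable subset $S_i$ of the band. Overlapping transmissions are all erased, so its *clean bandwidth* is
$$Z_i=\Big|S_i\setminus\bigcup_{j\ne i}S_j\Big|.$$

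**Coding:** An erasure-coded load $y$ is decoded if its codeword receives at least $y$ clean timeslots. Our constructions need only this all-or-nothing decoding. Our lower bounds allow more: an operator may divide $Z_i$ among its clients after seeing the collisions.

**Arrivals and channels:** The states $X_i(k)$ are independent copies of a stationary finite-state Markov chain $X(k)$. This includes i.i.d. states, as in [1]. A state specifies each client's channel and its arrival indicator $A_n$. A packet expires at the end of its period.

**Quality of Experience:** Client $n$ receives $\tau_{i,n}(k)\in[0,\bar\tau]$, where $\sum_n\tau_{i,n}(k)\le Z_i(k)$. Its quality in state $x$ is $Q_n(x,\tau)$, which is continuous, increasing and concave in $\tau$. Every operator has the same finite list of requirements
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\sum_{n=1}^N\mathbb E\,u_{j,n}\big(X_i(k),\tau_{i,n}(k)\big)\ge b_j,\tag{1}$$
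where each $u_{j,n}(x,\cdot)$ is bounded and upper semicontinuous. The following choices give the criteria of [1]:

- QoE: $A_nQ_n$.
- Percentile constraint: $A_n(\mathbf 1\{Q_n\ge Q_{\min}\}-0.95)$, with target $0$.
- Convexified constraint: $A_n\big(0.05\alpha-(Q_{\min}-Q_n+\alpha)_+\big)$, with target $0$.

The first and third are concave in $\tau$.

### A. Bandwidth Sharing Model

Hyperperiod $q$ consists of periods $qH+1,\dots,qH+H$. Before it starts, operators may exchange everything they have observed. During it, they receive no messages and no collision feedback. Thus $S_i(k)$ may depend on all states through period $qH$, on random seeds independent of the traffic, and on operator $i$'s own states through period $k$. We call such a policy *semi-static*. ABS is a semi-static policy with disjoint sets.

The core of the problem is a single period. Each operator has a public label $\theta_i$ from a finite set and a private load $Y_i\ge0$ of finite mean. A label may record the operator's class or its last reported state. Except in Theorem 5, the pairs $(\theta_i,Y_i)$ are i.i.d. copies of $(\theta,Y)$.

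A *silent policy* chooses $S_i$, measurably, from $Y_i$, all labels and the random seeds. Its *loss* is $\Lambda=\sum_i\mathbb E(Y_i-Z_i)_+$. Its *outage probability* is $\mathbb P(Z_i<Y_i\text{ for some }i)$.

Our lower bounds do not use the balanced-sharing constraint of [1]. For statistically identical operators, our constructions are symmetric. A random cyclic shift of the band then makes every pair lend equally in expectation.

## IV. Optimizing Bandwidth and Quality of Experience

With many operators and no labels, dynamic sharing needs $\mathbb EY$ timeslots per operator, by the law of large numbers. Disjoint static shares have $\Lambda/m\ge\mathbb E(Y-T)_+$ by convexity, so vanishing loss requires the peak of $Y$. We now locate silent sharing between these two values.

### A. Optimal Silent Sharing

Call $g:[0,1]\to[0,\infty)$ *admissible* if it is concave and nondecreasing, $g(0)=0$, and
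$$\sum_{j=1}^k g(p_j)\prod_{l\ne j}(1-p_l)\le1\quad\text{for all }k\ge1,\ p_1,\dots,p_k\in[0,1].\tag{2}$$
One can read $g(p)$ as the price of a unit of load that is present with probability $p$. Then (2) says that no timeslot earns more than one. Let $\mathcal G$ be the set of admissible functions, and define
$$\rho_g(Y|\theta)=\mathbb E\int_0^\infty g\big(\mathbb P(Y>x\mid\theta)\big)\,dx,\qquad \rho(Y|\theta)=\sup_{g\in\mathcal G}\rho_g(Y|\theta).$$
We omit $\theta$ when there are no labels.

**Theorem 1.** *Let the pairs $(\theta_i,Y_i)$ be i.i.d., with finitely many labels and $\mathbb EY<\infty$.*

*(a) For every $m$, every silent policy satisfies $\Lambda/m\ge(\rho(Y|\theta)-T)/e$.*

*(b) If $T>\rho(Y|\theta)$, there are silent policies with $\Lambda/m\to0$ as $m\to\infty$. If $Y$ is also bounded, their outage probability decays exponentially in $m$.*

### B. A Closed Form

For a distribution function $F$ on $[0,\infty)$ with finite mean, let $x_0=\min\{x\ge0:F(x)\ge1/e\}$ and
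$$\mathcal E(F)=x_0+e\int_{x_0}^\infty F(x)\ln\frac1{F(x)}\,dx.\tag{3}$$
Call $F$ *regular* if $1/F$ is convex on $[x_0,\infty)$. Every log-concave $F$ is regular. Examples are the uniform, gamma, Weibull, truncated normal, lognormal and Pareto distribution functions.

**Theorem 2.** *In the setting of Theorem 1, let $F_\theta$ be the distribution function of $Y$ given $\theta$. Write $\rho=\rho(Y|\theta)$ and $\mathcal E=\mathbb E\,\mathcal E(F_\theta)$.*

*(a) If every $F_\theta$ is regular, then $\rho=\mathcal E$.*

*(b) In general, $\mathcal E\le\rho\le\frac{2}{e\ln2}\,\mathcal E$. A Bernoulli$(1/2)$ load attains the upper bound.*

*(c) If, given $\theta$, the load is $\tau_0$ times a finite sum of independent Bernoulli variables, then $\rho\le\mathcal E+\tau_0$.*

*(d) If $a_\theta$ is a median of $F_\theta$, then*
$$\mathbb E|Y-a_\theta|\ \le\ \rho-\mathbb EY\ \le\ \sqrt{(e-1)\,\mathbb E\operatorname{Var}(Y|\theta)}.$$

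By (d), the cost of not coordinating lies between the mean absolute error and 1.32 times the root-mean-square error of the best public forecasts of the load. In the many-operator limit, this margin suffices however strict the loss target is.

### C. Optimal Semi-static Sharing

A *schedule* assigns a probability law on $[0,\bar\tau]$ to each client $n$, phase $h\in\{1,\dots,H\}$ and value of the pair $(X(0),X(h))$. Let $\tau_{h,n}$ have this conditional law, and put
$$Y_h=\sum_n\mathbb E[\tau_{h,n}\mid X(0),X(h)].$$

---
**OPT-SIL**
$$T^*=\inf_{\text{schedules}}\ \max_{1\le h\le H}\ \rho\big(Y_h\,\big|\,X(0)\big)$$
$$\text{s.t.}\quad\frac1H\sum_{h=1}^H\sum_{n=1}^N\mathbb E\,u_{j,n}(X(h),\tau_{h,n})\ge b_j\quad\text{for all }j.$$

---

The program is convex, because $\rho$ is convex (Appendix A). If all $u_{j,n}$ are concave, deterministic allocations suffice, so there are finitely many variables.

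**Theorem 3.** *Consider the Markov model of Section III with requirements (1).*

*(a) If $T<T^*$, there is an $\varepsilon>0$ such that, for every $m$, every semi-static policy misses some target of some operator by at least $\varepsilon$.*

*(b) If $T>T^*+\bar\tau$, there are semi-static policies that meet every target up to an error exponentially small in $m$. If all $u_{j,n}(x,\cdot)$ are concave, $T>T^*$ suffices.*

Replacing $\rho$ by $\mathcal E$ gives an explicit convex program whose value is within 6.2% of $T^*$. For on/off clients, the dependence on $H$ has a closed form.

**Corollary 1.** *Let the clients' arrivals be independent stationary two-state Markov chains, with mean $p\in(0,1)$ and lag-one correlation $r\in[0,1)$. Suppose that each packet needs $\tau_0\le\bar\tau$ timeslots, and that the requirement is zero expected shortfall. Then*
$$\Big|\,T^*/\tau_0-Np-\kappa\sqrt{Np(1-p)(1-r^{2H})}\,\Big|\le4.$$
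*Here $\kappa=z+e\int_z^\infty\Phi\ln(1/\Phi)\,dx\approx0.895$, where $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(1/e)$.*

Disjoint shares fixed before each hyperperiod need $N\tau_0$ for the same requirement.

We can also say exactly when a static benchmark is the right one. Let $U(x,y)$ be the largest total quality that an operator obtains from $y$ timeslots in state $x$. Assume that $\lambda=\partial_yU(X,T)$ exists in every state and that $\mathbb E\lambda>0$. Up to scaling, $\lambda$ is the multiplier that ABS computes when its virtual queues are empty. Put
$$g_\lambda(p)=\max\{\mathbb E[\lambda\phi]:0\le\phi\le1,\ \mathbb E\phi=p\}/\mathbb E\lambda.$$

**Corollary 2.** *Let the states be i.i.d. over periods, and let the objective be total QoE with no further constraints.*

*(a) If $g_\lambda\in\mathcal G$, then for every $m$ and $H$, no semi-static policy beats the equal static split. This holds whenever $\lambda\le2\,\mathbb E\lambda$ almost surely.*

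*(b) If $g_\lambda\notin\mathcal G$, then for all large $m$, a silent policy beats the equal static split by an amount proportional to $m$. This holds whenever $\mathbb P(\lambda>e\,\mathbb E\lambda)>0$.*

## V. Our Proposed Policy: TPC

*Threshold Packing and Coding (TPC)* realizes (3) for a regular $F$. Each shared piece of the band has several *seats*. The holder of a seat with threshold $x$ transmits on the piece when its load exceeds $x$. Give this seat the *size* $\ln(1/F(x))$. TPC packs seats so that the sizes on each piece add up to exactly one.

For $0<t<1$, define
$$x(t)=\min\{x\ge0:F(x)\ge e^{-t}\},\qquad f(t)=-e^{1-t}x'(t),$$
using right derivatives. Set $f_0=f$ and
$$f_{\ell+1}(t)=f_\ell(t)-f_\ell(2^{-\ell}-t),\qquad 0<t<2^{-\ell-1}.$$
Extend each $f_\ell$ by zero outside $(0,2^{-\ell})$.

For $\ell\ge0$ and $t\in(2^{-\ell-1},2^{-\ell})$, *pattern* $(\ell,t)$ has $2^\ell$ seats of size $t$ and $2^\ell$ seats of size $2^{-\ell}-t$. Its seat sizes $t_a$ add up to one. Give the patterns the measure $\mu(\ell,dt)=2^{-\ell}f_\ell(t)\,dt$.

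---
**Algorithm 1: Threshold Packing and Coding**

**Input:** A regular $F$ and the number of operators $m$.

STEP 0 (once): Give each operator $x_0$ private timeslots. Divide the rest of the band among the patterns according to $m\mu$. Split each pattern's share equally among all maps from its seats to operators. An operator may hold several seats.

In each period, at each operator $i$:

STEP 1: Declare each held seat of size $t$ *active* if $Y_i>x(t)$.

STEP 2: Send the erasure-coded load on the private timeslots and on every piece where a held seat is active.

---

**Lemma 1.** *For regular $F$ with finite mean, $\mu$ is nonnegative and has total mass $\mathcal E(F)-x_0$. For every measurable $\chi\ge0$,*
$$\int\sum_a\chi(x(t_a))\prod_{b\ne a}e^{-t_b}\,d\mu=\int_{x_0}^{x(0+)}\chi(x)\,dx.\tag{4}$$
*Moreover, $F(x(t_a))=e^{-t_a}$ for every seat of $\mu$-almost every pattern.*

### A. Optimality of TPC policy

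**Theorem 4.** *Let $F$ be regular with finite mean, and let $m\ge1$.*

*(a) TPC uses $T=\mathcal E(F)$. It delivers every load vector whose empirical distribution function $\hat F$ satisfies $\hat F\ge F$ on $[x_0,\infty)$.*

*(b) Suppose that the loads are i.i.d. with law $F$ and are at most $x_0+R$, where $R>0$. For $0<\delta<1$, TPC run on a slightly larger distribution has outage probability at most $\delta$ and uses*
$$T\le\mathcal E(F)+2e^3R\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

Part (a) is deterministic and needs no independence. By Theorems 1 and 2, the leading term in (b) cannot be improved when the loss vanishes.

### B. Few or unequal operators

Two operators can fill the band from opposite ends, like two stacks in one array [19]. They then fail exactly when dynamic sharing fails. The next result covers every $m$.

Let the loads be independent, with finite means, medians $a_i$ and no labels. Put
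$$M=\sum_i\mathbb EY_i,\qquad \Delta=\sum_i\mathbb E|Y_i-a_i|.$$
For a loss budget $\varepsilon$, let $B_{\rm dyn}$ be the least $B$ with $\mathbb E(\sum_iY_i-B)_+\le\varepsilon$. Let $B_{\rm sil}$ be the infimum of the bandwidths at which some silent policy has $\Lambda\le\varepsilon$.

**Theorem 5.** *For every $m$ and $0<\varepsilon\le\Delta/4$, the quantity $s=B_{\rm dyn}-M+\Delta$ satisfies*
$$s/3\le B_{\rm sil}-M\le21s.$$

The loss budget enters $s$ only through $B_{\rm dyn}$. Up to a constant factor, the reserve against rare peaks can therefore be pooled with no coordination.

## VI. Performance Evaluation

### A. Evaluation Settings

We evaluate the formulas directly and report no simulations. The dynamic and silent columns of Table II are many-operator limits with vanishing loss. The static columns give the least $T$ with $\mathbb E(Y-T)_+\le\delta\,\mathbb EY$. The binomial row uses the client count and the lower arrival rate of [1].

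### B. Numerical Results

**Table II: Bandwidth per operator (rounded)**

| Load | Dynamic | Silent | Static, $\delta=0.05$ | Static, $\delta=10^{-5}$ |
|---|---|---|---|---|
| Uniform on $[0,1]$ | 0.5 | 0.772 | 0.776 | 0.997 |
| Exponential, mean 1 | 1 | 1.85 | 3.00 | 11.5 |
| Bernoulli$(0.1)$ | 0.1 | 0.258 | 0.95 | 1.00 |
| Binomial$(30,0.1)$ | 3 | 4.5 | 4.8 | 10.9 |

The first two silent entries follow from (3). By Lemma 2 below, a Bernoulli$(p)$ load has $\rho=1/\max_k k(1-p)^{k-1}$. The binomial entry is bounded below by (3) and above by applying (5) at each load level.

The gain is largest for bursty traffic and strict targets. When the tolerated loss exceeds the typical fluctuation of the load, disjoint shares are already efficient.

## VII. Conclusion

On a collision channel with many independent operators, dynamic sharing pays for the mean load, disjoint shares pay for the peak, and silent sharing pays for $\rho$. For regular loads, $\rho$ is a quantile plus a cumulative entropy, and it is attained by bin packing. The same quantity determines the bandwidth needed for concave QoE requirements at every coordination interval.

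The exact results concern many operators, a divisible band and ideal codes. Exact values for a few operators, the cost of short codewords, and balanced sharing among unequal operators remain open.

## Appendix A: Two Lemmas

Call a set of points in $[0,1]\times[0,\infty)$ *good* if $\sum_jv_j\prod_{l\ne j}(1-p_l)\le1$ for every finite list $(p_j,v_j)$ of its points, with repetition allowed. Define
$$g_*(p)=\begin{cases}e(1-p)\ln\frac1{1-p},&p\le1-1/e,\\ 1,&p>1-1/e.\end{cases}$$
Then $\mathcal E(F)=\int_0^\infty g_*(1-F(x))\,dx$.

**Lemma 2.**

*(i) Every $g\in\mathcal G$ is $e$-Lipschitz and at most $1$. For all $p<1$ and $k\ge1$,*
$$g(p)\le\frac1{k(1-p)^{k-1}}.\tag{5}$$

*(ii) For every finite good set whose points have $p>0$, there is a $g\in\mathcal G$ with $g(p)\ge v$ at each of its points.*

*(iii) The functions $\min(1,2p)$ and $g_*$ are admissible.*

*Proof.* (i) Taking $k$ equal entries in (2) gives (5) and $g\le1$. At $p=1/k$ we get $kg(1/k)\le e$. Concavity then gives $0\le g'\le e$.

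(ii) Add the point $(0,0)$, and add $(1,v)$ for each point $(p,v)$. The set stays good, because an entry $(0,0)$ leaves the sum unchanged and raising a $p_j$ cannot increase it. The sum is affine in each point $(p_j,v_j)$ separately, so the convex hull is also good. Its upper boundary $g$ is concave, vanishes at $0$ and is largest at $1$. Hence $g\in\mathcal G$.

(iii) The single point $(1/2,1)$ is good because $k2^{1-k}\le1$. The construction in (ii) turns it into $\min(1,2p)$.

The function $g_*$ is concave and nondecreasing, since $g_*'(p)=e(1+\ln(1-p))_+$. If some $p_j=1$, the sum in (2) has at most one nonzero term, which is at most $1$. Otherwise write $1-p_j=e^{-t_j}$. The sum equals $e^{-\sum_j t_j}\sum_j\psi(t_j)$, where $\psi(t)=et$ for $t\le1$ and $\psi(t)=e^t$ for $t\ge1$. The function $\psi$ is convex with $\psi(0)=0$, so it is superadditive. Thus
$$\sum_j\psi(t_j)\le\psi\Big(\sum_jt_j\Big)\le e^{\sum_jt_j}.\qquad\blacksquare$$

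**Lemma 3.** *Let $g\in\mathcal G$.*

*(i) There is a weight $w=w(\theta,Y)\in[0,g'(0+)]$ with $\mathbb E[w|\theta]=g(1)$ and $\mathbb E[wY]=\rho_g(Y|\theta)$, such that every event $E$ satisfies*
$$\mathbb E[w\mathbf 1_E\mid\theta]\le g(\mathbb P(E\mid\theta)).\tag{6}$$

*(ii) Suppose that the pairs $(S_i,W_i)$ are independent, $W_i\ge0$, and $\mathbb E[W_i\mathbf 1\{\omega\in S_i\}]\le g(\mathbb P(\omega\in S_i))$ at every point $\omega$ of the band. Then $\sum_i\mathbb E[W_iZ_i]\le B$.*

*Proof.* (i) Represent $Y=F_\theta^{-1}(1-\xi)$, with $\xi$ uniform on $(0,1)$ and independent of $\theta$. Put $w=\mathbb E[g'(\xi)|\theta,Y]$. The range and conditional mean of $w$ are immediate. Since $Y>x$ exactly when $\xi<1-F_\theta(x)$, integrating over $x$ gives $\mathbb E[wY]=\rho_g(Y|\theta)$.

Let $\phi=\mathbb P(E|\theta,Y)$. Then $\mathbb E[w\mathbf 1_E|\theta]=\mathbb E[g'(\xi)\phi|\theta]$. As $g'$ is nonincreasing and $0\le\phi\le1$, this is at most $\int_0^{\mathbb E[\phi|\theta]}g'$, which proves (6).

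(ii) Put $p_i(\omega)=\mathbb P(\omega\in S_i)$. By Fubini's theorem, independence and (2),
$$\sum_i\mathbb E[W_iZ_i]\le\int\sum_ig(p_i(\omega))\prod_{j\ne i}(1-p_j(\omega))\,d\omega\le B.\qquad\blacksquare$$

For any other load $Y'$, integrating (6) over the events $\{Y'>x\}$ gives $\mathbb E[wY']\le\rho_g(Y'|\theta)$. So $\rho(\cdot|\theta)$ is a supremum of linear functionals with weights in $[0,e]$. It is therefore monotone, positively homogeneous, subadditive and $e$-Lipschitz in $L^1$. Also, $\rho(c|\theta)=c$ for a constant $c\ge0$.

## Appendix B: Proof of Theorem 1

**Part (a).** Fix $g\in\mathcal G$ and put $W_i=w(\theta_i,Y_i)$. Given the labels and seeds, the pairs $(S_i,W_i)$ are independent. By (6), they satisfy the hypothesis of Lemma 3(ii). Hence
$$\sum_i\rho_g(Y_i|\theta_i)=\sum_i\mathbb E[W_iY_i]\le B+g'(0+)\Lambda.\tag{7}$$
Use $g'(0+)\le e$ and take the supremum over $g$. Inequality (7) also holds for independent loads with different laws, if each operator has its own weight.

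**Part (b).** First let $Y$ take values in $0=y_0<y_1<\dots<y_L$. Let $\pi_\theta>0$ be the probability of label $\theta$. A *layer* $a=(\theta,\ell)$, with $1\le\ell\le L$, has
$$p_a=\mathbb P(Y\ge y_\ell\mid\theta),\qquad d_a=\pi_\theta(y_\ell-y_{\ell-1}).$$
Discard the layers with $p_a=0$. If none remain, there is nothing to prove. Note that $\rho_g(Y|\theta)=\sum_ad_ag(p_a)$.

Here a pattern is a finite list $(a_1,\dots,a_k)$ of layers, whose entries are its seats. Its *yield* is the vector $\gamma$ with coordinates
$$\gamma_a=\sum_{j:\,a_j=a}\ \prod_{l\ne j}(1-p_{a_l}).$$

*Step 1: a covering exists.* We claim that some finitely supported measure $\nu$ on patterns, of mass $T$, satisfies
$$\int\gamma_a\,d\nu>d_a\quad\text{for every layer }a.\tag{8}$$
Suppose not. Separate the convex set of vectors $\int\gamma\,d\nu$ from the open set $\{z:z_a>d_a\text{ for all }a\}$. This gives a nonzero $v\ge0$ with $T\,v\cdot\gamma\le v\cdot d$ for every pattern.

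The supremum of $v\cdot\gamma$ is therefore finite. It is positive, because one-seat patterns yield the unit vectors. Scale $v$ so that the supremum is $1$. Then $v\cdot d\ge T$, and the points $(p_a,v_a)$ form a good set. Lemma 2(ii) gives $g\in\mathcal G$ with $\rho_g(Y|\theta)\ge v\cdot d\ge T$. This contradicts $T>\rho(Y|\theta)$.

*Step 2: the policy.* Divide the band among the patterns according to $m\nu$. Split each share equally among all ways of assigning each seat $(\theta,\ell)$ to an operator with label $\theta$. A seat $(\theta,\ell)$ is active if its holder's load is at least $y_\ell$. An operator transmits wherever it holds an active seat.

Let $\hat\pi$ and $\hat p$ be the empirical versions of $\pi$ and $p$, and let $\hat\gamma$ be the yield computed from $\hat p$. Fix the labels and loads, and suppose that every label occurs. On a uniformly chosen piece of a pattern, the holders of the seats are independent. The piece is clean for $i$ if exactly one seat is active and $i$ holds it. So an operator with label $\theta$ and load $y_k$ has
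$$Z_i\ge\sum_{\ell\le k}\frac1{\hat\pi_\theta}\int\hat\gamma_{(\theta,\ell)}\,d\nu.$$

By (8) and continuity, the $\ell$th term exceeds $y_\ell-y_{\ell-1}$ whenever $(\hat\pi,\hat p)$ lies in a fixed neighborhood of $(\pi,p)$. Then $Z_i\ge Y_i$ for all $i$. By Hoeffding's inequality, the complementary event has probability exponentially small in $m$.

*Step 3: general loads.* If $Y$ is bounded, round it up to a multiple of a positive $\eta<T-\rho(Y|\theta)$. This raises $\rho$ by at most $\eta$. If $Y$ is unbounded, serve $\min(Y,c)$, which gives $\limsup_m\Lambda/m\le\mathbb E(Y-c)_+$. Let $c$ grow slowly enough with $m$. ∎

## Appendix C: Proofs of Lemma 1 and Theorem 4

**Lemma 1.** For $u>1$, let $\varphi(u)=\min\{x\ge x_0:1/F(x)\le u\}$. Its epigraph is convex by regularity, so $\varphi$ is convex, nonincreasing and locally Lipschitz. Since $x(t)=\varphi(e^t)$, we have $f(t)=-e\,\varphi'(e^t)$. Thus $f$ is nonnegative and nonincreasing.

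Suppose that $f_\ell$ is nonnegative and nonincreasing. For $t<2^{-\ell-1}$, the term $f_\ell(2^{-\ell}-t)$ is nondecreasing in $t$ and at most $f_\ell(t)$. So $f_{\ell+1}$ is also nonnegative and nonincreasing. By induction, $\mu\ge0$.

The seats of the level-$\ell$ patterns have size density $f_\ell(t)$ on $(2^{-\ell-1},2^{-\ell})$ and $f_\ell(2^{-\ell}-t)$ on $(0,2^{-\ell-1})$. This density is $f_\ell-f_{\ell+1}$ almost everywhere. For each $t>0$, the sum over $\ell$ has finitely many nonzero terms and telescopes to $f(t)$. Therefore, for measurable $\zeta\ge0$,
$$\int\sum_a\zeta(t_a)\,d\mu=\int_0^1\zeta(t)f(t)\,dt.\tag{9}$$

Since seat sizes add up to one, $\prod_{b\ne a}e^{-t_b}=e^{t_a-1}$. Take $\zeta(t)=\chi(x(t))e^{t-1}$ in (9). As $e^{t-1}f(t)=-x'(t)$, a change of variables gives (4).

Regularity makes $F$ continuous on $(x_0,\infty)$, so $F(x(t))=e^{-t}$ whenever $x(t)>x_0$. On the interval where $x(t)=x_0$, we have $f=0$ almost everywhere. With (9), this proves the last assertion of the lemma.

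Finally, take $\chi=eF\ln(1/F)$ in (4). The integrand on the left becomes $\sum_at_a=1$. The right side is $\mathcal E(F)-x_0$, because $F=1$ beyond $x(0+)$. ∎

**Theorem 4(a).** Lemma 1 gives the bandwidth. Fix the loads. On a uniformly chosen piece of a pattern, the holders are independent and uniform. Seat $b$ is inactive with probability $\hat F(x(t_b))\ge e^{-t_b}$. Count the pieces on which exactly one seat is active and $i$ holds it. By (4),
$$Z_i\ge x_0+m\int\sum_a\frac{\mathbf 1\{Y_i>x(t_a)\}}m\prod_{b\ne a}e^{-t_b}\,d\mu\ \ge\ \min\{Y_i,x(0+)\}.$$
For small $t$ we have $\hat F(x(t))\ge e^{-t}>1-1/m$, which forces $\hat F(x(t))=1$. Thus $Y_i\le x(0+)$, and $Z_i\ge Y_i$.

**Theorem 4(b).** Put $\eta=\sqrt{\ln(2/\delta)/(2m)}$. Define a distribution function $G$ by $G=0$ below $x_0$ and
$$\frac1{G(x)}=\frac1{F(x)}+e^2\eta\Big(2-\frac{x-x_0}R\Big)_+,\qquad x\ge x_0.$$
It is regular and satisfies $G\le F$. Run TPC on $G$.

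The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that $\mathbb P(\sup|\hat F-F|>\eta)\le2e^{-2m\eta^2}$, and this equals $\delta$. If $x\le x_0+R$ and $G(x)\ge1/e$, then
$$F-G=FG\,(1/G-1/F)\ge\eta.$$
If $x>x_0+R$, then $\hat F(x)=1$. So with probability at least $1-\delta$, we have $\hat F\ge G$ wherever $G\ge1/e$, and part (a) applies.

Since $g_*$ is $e$-Lipschitz and $F-G\le1/G-1/F$ on $[x_0,\infty)$,
$$\mathcal E(G)-\mathcal E(F)\le e\int_{x_0}^\infty(F-G)\,dx\le2e^3R\eta.\qquad\blacksquare$$

## Appendix D: Proof of Theorem 2

Since $g_*\in\mathcal G$, we always have $\rho\ge\mathcal E$. For the upper bounds in (a)–(c), fix $g\in\mathcal G$ and a label, and write $F=F_\theta$. It suffices to bound $\int g(1-F)$ and then average over labels.

**(a)** Take $\chi=g(1-F)$ in (4). The integrand on the left is the sum in (2) with $p_a=1-e^{-t_a}$, so it is at most $1$. Hence $\int_{x_0}^\infty g(1-F)\le\mathcal E(F)-x_0$. The integral over $[0,x_0]$ is at most $x_0$.

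**(b)** For $p\ge1-1/e$ we have $g(p)\le1=g_*(p)$. Otherwise let $1-p=e^{-t}$ with $0<t<1$. Choose an integer $k\ge1$ with $kt\in[\ln2,2\ln2]$. By (5),
$$\frac{g(p)}{g_*(p)}\le\frac{e^{kt-1}}{kt}\le\frac2{e\ln2}.$$
The last step holds because $e^{y-1}/y$ is convex and takes this value at both ends of the interval. A Bernoulli$(1/2)$ load has $\mathcal E=(e\ln2)/2$, and it has $\rho=1$ by Lemma 2.

**(c)** Scale so that $\tau_0=1$. Convolution preserves log-concavity of sequences without internal zeros. The sequence $F(0),F(1),\dots$ is the convolution of Bernoulli mass functions with the all-ones sequence, so it is log-concave.

Interpolate $\ln F$ linearly between integers, starting at the least point of the support. The resulting distribution function $\tilde F$ is regular and satisfies $F(x)\le\tilde F(x)\le F(x+1)$. By (a),
$$\int_0^\infty g(1-F)\le1+\int_0^\infty g(1-\tilde F)\le1+\mathcal E(\tilde F)\le1+\mathcal E(F).$$

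**(d)** For $g(p)=\min(1,2p)$,
$$\rho_g(Y|\theta)=2\,\mathbb E\int_0^{1/2}F_\theta^{-1}(1-u)\,du=\mathbb EY+\mathbb E|Y-a_\theta|.\tag{10}$$
This gives the lower bound. For any $g\in\mathcal G$, the weight of Lemma 3 lies in $[0,e]$ and has conditional mean $g(1)\le1$. So $\operatorname{Var}(w|\theta)\le eg(1)-g(1)^2\le e-1$. Apply Cauchy–Schwarz to
$$\rho_g(Y|\theta)=g(1)\,\mathbb EY+\mathbb E\operatorname{Cov}(w,Y|\theta).\qquad\blacksquare$$

## Appendix E: Proof of Theorem 3

**Part (a).** Let $\mathcal S$ be the set of schedules whose objective value is at most $T$. It is weakly compact, because the laws live on $[0,\bar\tau]$ and the objective is continuous in their means. The left sides of the constraints are upper semicontinuous, and no schedule in $\mathcal S$ is feasible. Hence there is an $\varepsilon>0$ such that every schedule in $\mathcal S$ misses some target by at least $\varepsilon$. This $\varepsilon$ does not depend on $m$.

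Fix a semi-static policy and an integer $J\ge1$. Choose an operator $I$ and a hyperperiod $q\in\{0,\dots,J-1\}$ uniformly and independently. Define a schedule by the conditional law of $\tau_{I,n}(qH+h)$ given $(X_I(qH),X_I(qH+h))$. By stationarity, this pair has the law of $(X(0),X(h))$. The schedule's constraint values are thus the policy's values, averaged over operators and over the first $JH$ periods.

We show that this schedule lies in $\mathcal S$. Fix $h$ and $g\in\mathcal G$, and let $w$ be the weight of Lemma 3 for $(X(0),Y_h)$. For a fixed $q$, put $k=qH+h$, $\theta_i=X_i(qH)$ and
$$W_i=w\big(\theta_i,Y_h(\theta_i,X_i(k))\big).$$

Condition on all states through period $qH$ and on all seeds. The operators' future paths are then independent, and the law of path $i$ depends only on $\theta_i$. Both $S_i(k)$ and $W_i$ are functions of path $i$. So (6) and Lemma 3(ii) give
$$\sum_i\mathbb E\Big[W_i\sum_n\tau_{i,n}(k)\Big]\le\sum_i\mathbb E[W_iZ_i(k)]\le mT.$$
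Dividing by $m$ and averaging over $q$ yields $\rho_g(Y_h|X(0))=\mathbb E[wY_h]\le T$. The schedule therefore lies in $\mathcal S$.

For each $J$, some operator thus misses some target by at least $\varepsilon$ over the first $JH$ periods. One such operator and target recur for infinitely many $J$.

**Part (b).** Choose a feasible schedule with objective value below $T-\bar\tau$. For each phase and pair of states, we couple the $N$ laws so that $\sum_n\tau_{h,n}\le Y_h+\bar\tau$.

The coupling is a standard rearrangement. Suppose that two variables each lie in an interval of length $\bar\tau$. Write one as a nondecreasing function, and the other as a nonincreasing function, of the same uniform variable. Their increments have opposite signs and size at most $\bar\tau$. Their sum therefore also lies in an interval of length $\bar\tau$. By induction, the total of all $N$ allocations lies in such an interval, and this interval contains its mean $Y_h$.

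Before hyperperiod $q$, the operators publish the labels $X_i(qH)$. In phase $h$ they apply Theorem 1(b) to the bounded load $Y_h+\bar\tau$, whose value of $\rho$ is below $T$. Each operator draws its allocations from the coupling. All allocations are delivered except with exponentially small probability. Since the $u_{j,n}$ are bounded, the targets are met up to an exponentially small error.

If the $u_{j,n}$ are concave, replace each law by its mean. By Jensen's inequality the schedule stays feasible. Its allocations now add up to exactly $Y_h$, so the extra $\bar\tau$ is not needed. ∎

## Appendix F: Proofs of the Corollaries

**Corollary 1.** Scale so that $\tau_0=1$. The requirement uses the concave functions $-(A_n-\tau)_+$ with target $0$. By monotonicity, $T^*=\max_h\rho\big(\sum_nA_n(h)\,\big|\,X(0)\big)$.

Fix $h$. Given $\theta=X(0)$, the arrivals are independent Bernoulli variables. Let their sum have mean $M_\theta$ and variance $V_\theta>0$. By Theorem 2(b) and (c), $\mathcal E\le\rho\le\mathcal E+1$.

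We use the mean central limit theorem in the form of [21]. If $\xi_n$ are independent and centered with total variance $V$, then the Wasserstein-1 distance between $\sum_n\xi_n$ and $\mathcal N(0,V)$ is at most $\sum_n\mathbb E|\xi_n|^3/V$. For centered Bernoulli variables this bound is at most $1$.

The identity $\mathcal E(F)=\int_0^1g_*'(u)F^{-1}(1-u)\,du$ extends $\mathcal E$ to laws on the real line. It also shows that $\mathcal E$ is $e$-Lipschitz in the Wasserstein-1 distance. Hence
$$\big|\mathcal E(F_\theta)-M_\theta-\kappa\sqrt{V_\theta}\big|\le e.$$

We have $\mathbb EM_\theta=Np$. Since $\mathbb E[A_n(h)|\theta]=p+r^h(A_n(0)-p)$, we also have $\bar V:=\mathbb EV_\theta=Np(1-p)(1-r^{2h})$. The variable $V_\theta$ is a sum of independent terms in $[0,1/4]$, so $\operatorname{Var}V_\theta\le\bar V/4$. Therefore
$$0\le\sqrt{\bar V}-\mathbb E\sqrt{V_\theta}\le\frac{\mathbb E|V_\theta-\bar V|}{\sqrt{\bar V}}\le\frac12.$$
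Thus $\rho-Np-\kappa\sqrt{\bar V}$ lies in $[-e-\kappa/2,\ e+1]\subset[-4,4]$. Finally, $\bar V$ is largest at $h=H$. ∎

**Corollary 2.** (a) Given the past and the seeds, the weights $W_i=\lambda(X_i)/\mathbb E\lambda$ satisfy the hypothesis of Lemma 3(ii) with $g=g_\lambda$. By concavity of $U$, in every period
$$\sum_i\mathbb EU(X_i,Z_i)\le m\,\mathbb EU(X,T)+\sum_i\mathbb E[\lambda(X_i)(Z_i-T)]\le m\,\mathbb EU(X,T).$$
The function $g_\lambda$ is concave and nondecreasing, with $g_\lambda(0)=0$. If $\lambda\le2\,\mathbb E\lambda$, then $g_\lambda\le\min(1,2p)$, so $g_\lambda$ is admissible.

(b) The function $g_\lambda$ is piecewise linear, with breakpoints at the probabilities of the events $\{\lambda\ge c\}$. Between breakpoints, the sum in (2) is affine in each $p_j$ separately. So (2) fails at some $p_j=\mathbb P(E_j)$, where $E_j=\{\lambda\ge c_j\}$. Put
$$Y^\circ=\sum_j\mathbf 1_{E_j}\prod_{l\ne j}(1-p_l).$$
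The failure of (2) says that $\mathbb E[\lambda Y^\circ]>\mathbb E\lambda$. For every $g\in\mathcal G$, inequalities (6) and (2) give $\rho_g(Y^\circ)\le1$.

Choose $\beta\in(0,1)$ with $\beta\,\mathbb E[\lambda Y^\circ]>\mathbb E\lambda$. For $0<\eta<1$, let $Y=T(1-\eta+\eta\beta Y^\circ)$. Then $\rho(Y)<T$, and
$$\mathbb EU(X,Y)=\mathbb EU(X,T)+\eta T\big(\beta\,\mathbb E[\lambda Y^\circ]-\mathbb E\lambda\big)+o(\eta).$$
Fix $\eta$ small enough that this is a strict gain. Theorem 1(b) delivers $Y$ to all operators with probability tending to one.

If $\mathbb P(\lambda>e\,\mathbb E\lambda)>0$, then $g_\lambda'(0+)>e$. So $g_\lambda\notin\mathcal G$ by Lemma 2(i). ∎

## Appendix G: Proof of Theorem 5

**Lower bound.** Since $\sum_iZ_i\le B$, we have $B_{\rm sil}\ge B_{\rm dyn}$. By (7) and (10),
$$B_{\rm sil}\ge M+\Delta-2\varepsilon\ge M+\Delta/2.$$
Adding the first inequality to twice the second gives $3(B_{\rm sil}-M)\ge s$.

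**Upper bound.** Jensen's inequality gives $B_{\rm dyn}\ge M-\varepsilon$, so $\Delta\le4s/3$. Let $D_i=(Y_i-a_i)_+$.

The variable $(a_i-Y_i)_+$ vanishes when $D_i>0$, and $\mathbb P(D_i=0)\ge1/2$. Its conditional mean given $D_i$ is therefore at most twice its mean. By independence,
$$\mathbb E\Big[\sum_iY_i\,\Big|\,D_1,\dots,D_m\Big]\ge\sum_i\big(D_i+a_i-2\,\mathbb E(a_i-Y_i)_+\big)=\sum_iD_i+M-\Delta.$$
The conditional Jensen inequality now gives $\mathbb E(\sum_iD_i-s)_+\le\varepsilon$. With $\Gamma=\sum_i\min(D_i,s)$, this reads
$$\sum_i\mathbb E(D_i-s)_++\mathbb E(\Gamma-s)_+\le\varepsilon.\tag{11}$$

Give operator $i$ a private share $a_i$, and add a pool of $7es$ timeslots. Following the product construction of [7], identify the pool with the cube $[0,1]^m$ under scaled volume. Put $t_i=\min(D_i,s)/(7s)$. Operator $i$ transmits where the $i$th coordinate is below $1-e^{-t_i}$. Its clean bandwidth in the pool is
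$$7es\,(e^{t_i}-1)\,e^{-\Gamma/(7s)}.$$
This is at least $\min(D_i,s)$ whenever $\Gamma\le7s$. So
$$\Lambda\le\sum_i\mathbb E(D_i-s)_++\mathbb E[\Gamma\mathbf 1\{\Gamma>7s\}].$$
By (11), it remains to show that $\mathbb E[\Gamma\mathbf 1\{\Gamma>7s\}]\le\mathbb E(\Gamma-s)_+$.

We use a stopping argument of Hoffmann-Jørgensen type. On $\{\Gamma>2s\}$, reveal the terms of $\Gamma$ until their sum $\Gamma_1$ first exceeds $2s$. Then $\Gamma_1\le3s$. Given the revealed terms, the remainder $\Gamma_2$ has some mean $c\le\mathbb E\Gamma\le\Delta\le4s/3$. By Markov's inequality, $\Gamma_2>4s$ with conditional probability at most $1/3$.

The conditional mean of $\Gamma\mathbf 1\{\Gamma>7s\}$ is thus at most $s+c$. The conditional mean of $\Gamma-s$ is at least $s+c$. This proves the required inequality, so $\Lambda\le\varepsilon$.

The bandwidth used is $\sum_ia_i+7es\le M+\Delta+7es\le M+21s$. ∎
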